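# On the number of optimisations needed to learn a Metropolis-Hastings proposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

An independent proposal Metropolis-Hastings algorithm converges at a rate set by the point where the proposal density $g$ is smallest relative to the target $\pi$. Tjelmeland and Eidsvik suggested finding such points by optimising $\pi/g$ and adapting $g$ accordingly. Their convergence theorem does not show that this helps, and it excludes adaptation triggered by the current state. We show that a different update, which treats the optimisation results as data to be predicted, competes with the best proposal in a prescribed family without smoothness or shape assumptions on the target.

With global optimisation, we determine the worst-case factor by which $\inf g/\pi$ must fall short of its best value in the family. For positive continuous densities with a continuous integrable majorant, it is given by the minimax redundancy rate from universal coding. For mixtures of $K$ normal or t-densities on $\Re^n$ with bounded parameters, and a small fixed loss, the worst-case number of optimisations and evaluations is $Kn^2$ up to logarithmic factors. With local optimisation, we define a chain that may adapt to any point, including its own state, but changes its proposal only a bounded number of times. Its Monte Carlo error is governed by the best mixture, after a burn-in that depends on the attraction areas of the optimiser. A variant of the update runs in polynomial time when the dimension is fixed.

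*Key words:* Markov chain Monte Carlo, adaptation, optimisation, mixture proposals, oracle inequality, universal coding

## 1 Introduction

Suppose that a target density $\pi=h/Z$ on $\Re^n$ is known up to the constant $Z$, and that potential new states are drawn from a fixed density $g$. The Metropolis-Hastings chain then converges geometrically with rate at most $1-\beta(g)$, where $\beta(g)=\inf g/\pi$ (Mengersen and Tweedie, 1996). A common choice of $g$ is a mixture of t-densities fitted to the modes of $h$ (Gelman and Rubin, 1992). One overlooked mode or one badly fitted tail can make $\beta(g)$ tiny.

Tjelmeland and Eidsvik (2002) let the algorithm look for such defects. They run local maximisations of $h/g$ from random starting points and add t-components at the optima, with scale matrices taken from the Hessians. Their paper leaves two questions open. First, as they point out, their theorem gives no guarantee that adaptation is beneficial. Second, they have to discard optimisations triggered by the state of the chain, since these break the conditional independence used in their proof.

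Related updates are used by Hoogerheide et al. (2007), Raftery and Bao (2010) and Maire et al. (2019). Andrieu and Moulines (2006) prove ergodicity for mixtures fitted by a Kullback-Leibler criterion, and Holden et al. (2009) bound the convergence in terms of the proposals actually produced. Guarantees on the quality of the proposal are available for special targets, such as Hölder densities (Achddou et al., 2019) and concentrating distributions with Laplace approximations (Egéa et al., 2026). We know of no earlier bound, for a general target, on the number of adaptations needed to match the best mixture.

Here we give such a bound. We use no Hessians. Instead, each proposal is chosen as a forecast of where the next optimisation will end. With a global optimiser this is essentially the best possible strategy, because every successful procedure also yields a good code for sequences of points (Theorem 1). With a local optimiser it gives a chain that can use every optimisation result, with error bounds that depend on the attraction areas (Theorem 2). For $K$-component mixtures with bounded parameters, about $Kn^2$ global optimisations are sufficient, and about as many calls to the target are necessary in the worst case (Theorem 3). We mainly count calls that involve the target. The remaining computations are shown to be polynomial only for fixed $n$.

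Several of the tools are classical. The general forecaster is the normalised maximum likelihood of Shtarkov (1987), whose one-step form Dandapanthula et al. (2026) use as a minimax query distribution. Learning from counterexamples by elimination is analysed by Littlestone (1988), and De et al. (2015) use such learners to build supersets for rejection sampling. Fitting a matrix to successive worst points goes back to Wynn (1970). Our converse is a sample compression argument in the sense of Littlestone and Warmuth (1986). Ashtiani et al. (2020) show that about $Kn^2$ samples are needed to learn a normal mixture in total variation. Such a guarantee does not control $\beta(g)$, which can be decided by a narrow mode of negligible mass.

Section 2 introduces forecasters. Global optimisation is treated in Section 3, the adaptive chain in Section 4 and mixtures in Section 5. Section 6 discusses limitations, and the appendices contain the proofs.

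## 2 Proposals and forecasts

### 2.1 Comparison families

A *target* is a measurable function $h\ge0$ on $\Re^n$ with $0<Z=\int h<\infty$. A *proposal* is a positive, finite, lower semicontinuous probability density $g$. A Metropolis-Hastings step from $x$ draws $y$ from $g$ and accepts it with probability $\min\{1,w(y)/w(x)\}$, where $w=h/g$. It always accepts if $w(x)=0$. We write $\|\cdot\|$ for the total variation distance, taken as a supremum over sets.

A *family* $\mathcal G$ is a non-empty set of positive continuous probability densities with a common continuous integrable majorant. We put

$$\beta(g)=\inf_{x:\,\pi(x)>0}\frac{g(x)}{\pi(x)},\qquad \beta_{\mathcal G}=\sup_{f\in\mathcal G}\beta(f). \tag{1}$$

Thus $\beta_{\mathcal G}$ is what the family could achieve if the target were completely known. Neither the target nor our proposals have to belong to $\mathcal G$.

### 2.2 Forecasters

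Let $\gamma>0$. A $(T,\gamma)$-*forecaster* for $\mathcal G$ is a measurable rule giving proposals $g_s=g(\cdot\,|z_1,\dots,z_{s-1})$, $s=1,\dots,T$, with the following property. For every $f\in\mathcal G$ and all points $z_1,\dots,z_T$,

$$f(z_s)\le e^{\gamma}g_s(z_s)\quad\text{for at least one } s. \tag{2}$$

The definition does not mention the target. However, $h\le Zf/\beta(f)$ whenever $\beta(f)>0$. Hence, for every target and all points,

$$\min_{s\le T}\frac{h(z_s)}{g_s(z_s)}\le \frac{e^{\gamma}Z}{\beta_{\mathcal G}}. \tag{3}$$

In words, no search can find a serious defect in $T$ successive forecasts.

Forecasters can be obtained from the minimax redundancy

$$R_T=\ln\int\sup_{f\in\mathcal G}\prod_{s=1}^Tf(z_s)\,\mathrm dz_1\cdots\mathrm dz_T. \tag{4}$$

Let $m_T$ be the integrand and put $m_{s-1}=\int m_s\,\mathrm dz_s$. These functions are positive, finite because of the majorant, and lower semicontinuous by Fatou's lemma. The proposals $g_s=m_s/m_{s-1}$ satisfy $\prod_s g_s(z_s)\ge e^{-R_T}\prod_s f(z_s)$ for each $f\in\mathcal G$. They therefore form a $(T,\gamma)$-forecaster whenever $R_T\le\gamma T$.

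The sequence $R_T$ is non-negative and subadditive, so the redundancy rate $\gamma_*=\lim R_T/T$ exists. For a positive function $F$, we write $R_T(F)$ for (4) with $f$ replaced by $\min\{f,F\}$. If $F$ is a majorant of $\mathcal G$, then $R_T(F)=R_T$.

## 3 Proposals from global optimisations

Consider a procedure, possibly randomised, that learns about $h$ through two kinds of calls. An *evaluation* returns $h(x)$ at a chosen point. An *optimisation* takes a proposal $g$ and returns a global maximiser $z$ of $h/g$, together with $h(z)$. Finally, the procedure outputs a proposal $\hat g$.

We call the procedure $\gamma$-*competitive* if

$$\beta(\hat g)\ge e^{-\gamma}\beta_{\mathcal G} \tag{5}$$

with probability at least $1/2$, for every continuous target with compact support and however ties between maximisers are broken. For these targets the maximisers always exist. Let $Q(\gamma)$ be the smallest number of calls that suffices for a $\gamma$-competitive procedure.

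**Theorem 1** *For every family $\mathcal G$ and every $\gamma>0$, the following holds.*

*(a) If $\mathcal G$ has a $(T,\gamma)$-forecaster, and in particular if $R_T\le\gamma T$, then $Q(\gamma)\le T$.*

*(b) Let $T\ge1$ and $0<\varepsilon<1$, and let $F$ be positive and continuous with $\Lambda=\int F\in[1,\infty)$. Then*

$$R_T(F)\le(\gamma+3\varepsilon)T+Q(\gamma)\ln\!\big(2T\Lambda^2/\varepsilon^2\big)+\ln2. \tag{6}$$

*(c) $Q(\gamma)$ is finite if $\gamma>\gamma_*$ and infinite if $\gamma<\gamma_*$.*

The procedure for (a) is simple. For $s=1,\dots,T$, let $z_s$ maximise $h/g_s$, and output the $g_s$ with the smallest maximum. Then (3) gives (5).

This procedure is deterministic and applies to any target for which the maxima are attained. It also returns $\sup h/\hat g$, so $\hat g$ can be used for exact rejection sampling with no further optimisation. If each optimisation reaches only a fraction $c$ of the supremum, the right side of (5) is multiplied by $c$.

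Parts (b) and (c) are proved in Appendix A. They show that no other use of optimisations and evaluations can improve on the limiting factor $e^{-\gamma_*}$.

## 4 An adaptive chain with local optimisations

We now drop the assumption that global maxima can be found.

### 4.1 Adaptation rule

Fix a $(T,\gamma)$-forecaster. The adaptation parameter $\theta$ consists of a level $M$ and a list of fewer than $T$ points. Let $g_\theta$ be the forecast given this list, and define the *deficient set*

$$B_\theta=\{x:h(x)>Mg_\theta(x)\}.$$

We start with an empty list and a level $M_0>0$. To *offer* a point $z$ means the following. If $z\notin B_\theta$, nothing happens. Otherwise $z$ is appended to the list, and we call this an update. If the list then has $T$ points, we set

$$M:=e^{\gamma}\min_{s\le T}\frac{h(z_s)}{g_s(z_s)} \tag{7}$$

and empty the list.

The initial state $x_0$ is offered repeatedly until it is outside the deficient set, and this defines $\theta_0$. Iteration $i=0,1,\dots$ has three steps.

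1. Generate $x_{i+1}$ from $x_i$ by a Metropolis-Hastings step with proposal $g_{\theta_i}$.
2. Run a search and offer its result $y_i$. Then offer any other points, for example results of optimisations triggered by the current state.
3. Offer $x_{i+1}$ until it is outside the deficient set. The resulting parameter is $\theta_{i+1}$.

### 4.2 Convergence

Let $\mathcal H_i$ be the history up to and including $(x_i,\theta_i)$. We measure the quality of the search by a number $a>0$ such that

$$\mathrm P(y_i\in B_{\theta_i}\mid\mathcal H_i)\ge a\,\pi(B_{\theta_i}). \tag{8}$$

**Theorem 2** *Let $h$ be any target with $\beta_{\mathcal G}>0$. Put $\bar\beta=e^{-2\gamma}\beta_{\mathcal G}$, assume $0<M_0\le Z/\bar\beta$, and let*

$$N=T\Big(1+\frac1\gamma\ln\frac{Z}{\bar\beta M_0}\Big),\qquad \Delta=N\Big(\frac2{\bar\beta}+\frac1a\Big).$$

*(a) Whatever points are offered, there are at most $N-1$ updates, and $M\le Z/\bar\beta$ at all times.*

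*(b) Suppose that (8) holds for $i<m$. Then the marginal distributions $\mathcal L(x_i)$ satisfy*

$$\sum_{i=0}^{m-1}\|\mathcal L(x_i)-\pi\|\le\Delta, \tag{9}$$

*and for every measurable $v:\Re^n\to[0,1]$,*

$$\mathrm E\,\Big|\frac1m\sum_{i=0}^{m-1}v(x_i)-\pi(v)\Big|\le\frac1{\sqrt{\bar\beta m}}+\frac{\Delta}{m}. \tag{10}$$

*(c) If (8) holds for all $i$, then with probability one the final proposal satisfies $g_\theta\ge\bar\beta\pi$ almost everywhere.*

The proof is given in Appendix B. The leading term in (10) is determined by the best member of the family. The search and the initial level enter only through the burn-in term $\Delta$.

A valid initial level is easy to find. Any positive lower bound on $Z$ will do. So will $h(x)/F(x)$, where $F$ is a majorant of $\mathcal G$ and $x$ is any point with $h(x)>0$, because $h\le ZF/\beta_{\mathcal G}$.

### 4.3 Attraction areas

Let the search draw a starting point $\varphi$ from a density $\rho$ and return $\mu_\theta(\varphi)$, where $\mu_\theta$ is any measurable local optimiser that never decreases $h/g_\theta$. Then $B_\theta\subseteq\mu_\theta^{-1}(B_\theta)$, so the inequality (8) holds with

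$$a=\inf_{\theta,A}\frac{\rho(\mu_\theta^{-1}(A))}{\pi(\mu_\theta^{-1}(A))}\ \ge\ \beta(\rho). \tag{11}$$

The infimum is over the parameters that can occur and the sets $A$ with a positive denominator.

Equation (11) shows what local optimisation contributes. The starting distribution must give enough probability to each attraction area of $h/g_\theta$ as a whole, but need not cover the target pointwise. For a global optimiser, $a=1$. Condition (8) also holds for any simulator whose output has density at least $a\pi$, even if that density cannot be computed.

The search need not be run in every iteration. If it is run with probability $(i+1)^{-1/3}$, then (10) holds with $am^{-1/3}$ in place of $a$. The fraction of iterations with a search tends to zero, while the leading term is unchanged.

## 5 Mixtures of t-distributions

Let $\mathrm t_\nu(\mu,\Sigma)$ be the multivariate t-density, with $\nu=\infty$ denoting the normal density $\mathrm N(\mu,\Sigma)$. For an integer $\kappa\ge2$, let $\mathcal M$ consist of all mixtures of at most $K$ such densities with

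$$\nu\in\{1,\dots,\kappa\}\cup\{\infty\},\qquad|\mu|\le\kappa,\qquad\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I.$$

The weights and the overlap between components are unrestricted. Below, $C$ denotes absolute constants and $\ell=\ln(4Kn\kappa/\gamma)$.

**Theorem 3** *Let $\mathcal G=\mathcal M$ and $0<\gamma\le1$.*

*(a) There is a $(T,\gamma)$-forecaster with $T\le CKn^2\ell/\gamma$ whose forecasts are mixtures of at most $CKn^2\ell/\gamma^2$ normal and t-densities. In particular, $Q(\gamma)\le CKn^2\ell/\gamma$.*

*(b) If $n\ge2$, $Kn^2\ge35$, $\kappa\ge10K$ and $\gamma\le10^{-3}$, then $Q(\gamma)\ge Kn^2/(C\ln(Kn))$.*

*(c) There is a $(T,\gamma)$-forecaster with $T\le(Kn\ell/\gamma)^C$ whose forecasts are finite mixtures of normal and t-densities. All $T$ forecasts can be computed with $(Kn\ell/\gamma)^{Cn^2}$ arithmetic operations and elementary function evaluations.*

The proof is given in Appendix C. By (a) and (b), for a small fixed loss the cost of matching the best mixture is its number of parameters, up to logarithmic factors. The lower bound is a worst case over the targets of Section 3, with access to function values but not derivatives.

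Inserting (a) in Theorem 2, with $\gamma$ fixed, gives

$$\Delta=O\Big(Kn^2\ell\,\Big(1+\ln\frac{Z}{\bar\beta M_0}\Big)\Big(\frac1{\beta_{\mathcal M}}+\frac1a\Big)\Big).$$

For fixed $n$, the variant in (c) runs in time polynomial in $K$, $1/\gamma$ and $\ln\kappa$, so it can handle extremely narrow components.

## 6 Closing remarks

We have shown that adaptation driven by optimisation of $h/g$ can match the best mixture proposal. Because the number of updates is bounded, it can also use optimisations triggered by the state. The price is that the chain is not exactly stationary during adaptation, and (9) bounds the total deviation.

There are three main limitations. First, the constant $a$ can be exponentially small. Some such dependence is unavoidable, since certain perturbed mixtures of two normal densities require exponentially many evaluations to sample (Ge et al., 2018). Second, the forecaster in Theorem 3(a) is found by an exponential search, although its forecasts are cheap to use. We do not know whether the updates can be made polynomial in both $K$ and $n$. Third, the results are relative to the family. If no moderate mixture covers the target, as Tjelmeland and Eidsvik suspected for their largest models, then $\beta_{\mathcal M}$ is small and Theorems 1 and 2 must be applied to a richer family.

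## Appendix A

We prove Theorem 1(b). Assume that $Q=Q(\gamma)$ is finite, and fix a $\gamma$-competitive procedure that makes exactly $Q$ calls.

A supremum of continuous functions on a Euclidean space equals the supremum of a countable subfamily. By monotone convergence, it is therefore enough to bound the integral defining $R_T(F)$ for a finite subfamily $\mathcal G_0$, with each $z_s$ restricted to a cube $\Omega$.

**The targets.** Partition $\Omega$ into finitely many cells, on each of which every ratio $f/F$ with $f\in\mathcal G_0$ varies by a factor of at most $e^\varepsilon$. Put $J=\lceil\varepsilon^{-1}\ln(\Lambda/\varepsilon)\rceil$. Then $e^{-J\varepsilon}\le\varepsilon/\Lambda$ and $J+1\le2\Lambda/\varepsilon^2$.

For a cell $D$, let $k(f,D)$ be the least $k\in\{0,\dots,J-1\}$ such that $f\ge e^{-k\varepsilon}F$ on $D$. Let it be $J$ if there is no such $k$. Minimality gives

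$$\min\{f,F\}\le e^{2\varepsilon}e^{-k(f,D)\varepsilon}F\quad\text{on }D. \tag{12}$$

Let $\chi:\Re^n\to[0,1]$ be continuous, compactly supported and equal to one on $\Omega$. For each pair $(D,k)$ that occurs, define the pointwise minimum

$$b_{D,k}=\chi\cdot\min\{f\in\mathcal G_0:k(f,D)=k\}.$$

Given $f\in\mathcal G_0$ and points $z_1,\dots,z_T$ in cells $D_1,\dots,D_T$, put

$$b_s=b_{D_s,k(f,D_s)},\qquad h=\max_sb_s.$$

This is a continuous target with compact support. Since $h\le f$, we have $\beta(f)\ge Z$. With probability at least $1/2$, the output of the procedure therefore satisfies $h\le e^\gamma\hat g$.

If $k(f,D_s)<J$, then $h\ge e^{-k(f,D_s)\varepsilon}F$ on $D_s$. When the procedure succeeds, (12) thus gives

$$\min\{f,F\}(z_s)\le G(z_s)\ \text{ for all }s,\qquad G=e^{2\varepsilon}\big(e^\gamma\hat g+\varepsilon F/\Lambda\big). \tag{13}$$

Note that $\int G\le e^{\gamma+3\varepsilon}$.

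**Each answer uses one point.** An evaluation at $x$ is answered by $b_s(x)$ for the first $s$ attaining the maximum. For an optimisation with proposal $g$, take the first $s$ for which $\max b_s/g$ is largest, and return the lexicographically first maximiser $z$ of $b_s/g$. This point maximises $h/g$, and $h(z)=b_s(z)$.

Record the pair $(s,k(f,D_s))$ used in each call. There are at most $(T(J+1))^Q$ possible records $\sigma$. Let $I(\sigma)$ be the set of indices in $\sigma$. Given the random numbers of the procedure, the output is determined by $\sigma$ and the cells $D_s$ with $s\in I(\sigma)$. Write $G_\sigma$ for the resulting function $G$, and put $G_\sigma=0$ for combinations that cannot occur.

By (13), for all $z_1,\dots,z_T\in\Omega$,

$$\frac12\max_{f\in\mathcal G_0}\prod_s\min\{f,F\}(z_s)\le\mathrm E\sum_\sigma\prod_{s\in I(\sigma)}F(z_s)\prod_{s\notin I(\sigma)}G_\sigma(z_s).$$

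In each term, integrate first over the $z_s$ with $s\notin I(\sigma)$. The integral of the right side is then at most

$$\big(T(J+1)\Lambda\big)^Qe^{(\gamma+3\varepsilon)T},$$

which proves (6).

For (c), finiteness when $\gamma>\gamma_*$ follows from (a). Conversely, suppose that $Q(\gamma)$ is finite. Take $F$ to be a majorant in (6), divide by $T$, and let first $T\to\infty$ and then $\varepsilon\to0$. This gives $\gamma_*\le\gamma$. ∎

## Appendix B

We prove Theorem 2. Every point in a completed list had a ratio above $M$, so (7) multiplies $M$ by more than $e^\gamma$. By (3), the new level is at most $e^{2\gamma}Z/\beta_{\mathcal G}=Z/\bar\beta$. Hence at most $\gamma^{-1}\ln(Z/(\bar\beta M_0))$ lists are completed, which gives (a).

In particular, the repeated offers terminate, and the iterations split into at most $N$ stretches on which $\theta_i$ is constant. Each event $y_i\in B_{\theta_i}$ causes an update, so (8) implies

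$$\mathrm E\sum_{i<m}\pi(B_{\theta_i})\le N/a. \tag{14}$$

If this holds for all $m$, the final deficient set has $\pi$-measure zero almost surely. Outside that set, $g_\theta\ge h/M\ge\bar\beta\pi$. This proves (c).

**A truncated target.** For fixed $\theta$, let $\tilde h=\min\{h,Mg_\theta\}$, $c=Z^{-1}\int\tilde h>0$ and $\tilde\pi=\tilde h/(cZ)$. Then

$$\pi=c\tilde\pi+(1-c)\pi'$$

for some distribution $\pi'$, and $1-c\le\pi(B_\theta)$.

Let $P_\theta$ be the Metropolis-Hastings kernel with target $\tilde h$ and proposal $g_\theta$. From a state outside $B_\theta$, truncating $h/g_\theta$ at $M$ changes no acceptance probability. Step 3 ensures $x_i\notin B_{\theta_i}$, so $x_{i+1}$ has distribution $P_{\theta_i}(\cdot\,|x_i)$ given $\mathcal H_i$. Moreover, for all $x$,

$$P_\theta(A|x)\ge\int_A\tilde h/M\ge c\bar\beta\,\tilde\pi(A).$$

For $0\le v\le1$, both the oscillation and the absolute value of $P_\theta^kv-\tilde\pi(v)$ are therefore at most $(1-c\bar\beta)^k$.

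**Decomposition.** We use the Poisson equation, as in Andrieu and Moulines (2006). Given measurable functions $v_0,v_1,\dots$ with values in $[0,1]$, put

$$u_{i,\theta}=c\sum_{k\ge0}\big(P_\theta^kv_{i+k}-\tilde\pi(v_{i+k})\big).$$

Then $|u_{i,\theta}|\le1/\bar\beta$ and $u_{i,\theta}-P_\theta u_{i+1,\theta}=c(v_i-\tilde\pi(v_i))$. It follows that

$$v_i(x_i)-\pi(v_i)=\big[u_{i,\theta_i}(x_i)-u_{i+1,\theta_i}(x_{i+1})\big]+d_i+e_i. \tag{15}$$

Here $d_i=u_{i+1,\theta_i}(x_{i+1})-P_{\theta_i}u_{i+1,\theta_i}(x_i)$ is a martingale difference. The remainder $e_i=(1-c)(v_i(x_i)-\pi'(v_i))$ satisfies $|e_i|\le\pi(B_{\theta_i})$.

The brackets telescope on each stretch, so their sum is at most $2N/\bar\beta$. Taking expectations and using (14) gives

$$\sum_{i<m}\big(\mathrm Ev_i(x_i)-\pi(v_i)\big)\le\Delta.$$

The supremum over the $v_i$ yields (9).

For (10), take $v_i=v$ for all $i$. Then $u_{i,\theta}=u_\theta$ has oscillation at most $1/\bar\beta$, and we subtract a constant so that $|u_\theta|\le1/(2\bar\beta)$. The brackets in (15) now sum to at most $N/\bar\beta$ in absolute value. Since $|u_\theta-P_\theta u_\theta|\le1$, we have $u_\theta^2-(P_\theta u_\theta)^2\le1/\bar\beta$. Thus

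$$\mathrm E(d_i^2\mid\mathcal H_i)\le\mathrm E\big(u_{\theta_i}^2(x_{i+1})\mid\mathcal H_i\big)-u_{\theta_i}^2(x_i)+1/\bar\beta.$$

Telescoping again gives $\mathrm E(\sum_{i<m}d_i)^2\le m/\bar\beta+N/(4\bar\beta^2)$. Altogether,

$$\mathrm E\Big|\sum_{i<m}\big(v(x_i)-\pi(v)\big)\Big|\le\sqrt{\frac m{\bar\beta}}+\frac{\sqrt N}{2\bar\beta}+\frac N{\bar\beta}+\frac Na,$$

which implies (10). ∎

## Appendix C

We prove Theorem 3. In the proofs of (a) and (c), let $\varepsilon=\gamma/8$ and $g_0=\mathrm t_{1/2}(0,I)$.

### C.1 Tails

A component has the form $(\det\Sigma)^{-1/2}\psi(q(z))$, where $q$ is the squared Mahalanobis distance, $\psi$ is decreasing and $|(\ln\psi)'|\le n$. It also equals $\mathrm E\,\mathrm N(\mu,S\Sigma)$, where $1/S\sim\chi^2_\nu/\nu$, and $S=1$ if $\nu=\infty$.

The Chernoff bound $\mathrm P(\chi_\nu^2\le\nu y^2)\le(ey^2)^{\nu/2}$ gives $\mathrm P(1/S\le y^2)\le2y$. A standardised component therefore has mass at most $2\sqrt n/u$ outside radius $u$. By monotonicity, $\psi(u^2)$ times the volume of $\{u/2\le|z|\le u\}$ is at most $4\sqrt n/u$. Hence

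$$f(z)\le(n\kappa)^{Cn}|z|^{-n-1}\quad\text{for }f\in\mathcal M,\ |z|\ge2\kappa.$$

The members of $\mathcal M$ are uniformly bounded, so $\mathcal M$ has a continuous integrable majorant. Since $g_0(z)\ge e^{-Cn}(1+|z|)^{-n-1/2}$, there is a radius $r_0$ with $\ln r_0\le Cn\ell$ such that

$$f(z)\le\varepsilon g_0(z)\quad\text{for }f\in\mathcal M,\ |z|>r_0. \tag{16}$$

### C.2 Proof of (a)

**A finite cover.** Put $\delta=\varepsilon/(4n)$. For each component, round the entries of $\mu$ to multiples of $\delta/(n\kappa)$, and those of $(1+2\delta)\Sigma$ to multiples of $\delta/(n\kappa^2)$. The new scale matrix lies between $(1+\delta)\Sigma$ and $(1+3\delta)\Sigma$. The new squared distance is at most

$$(\sqrt q+\delta)^2/(1+\delta)\le q+\delta.$$

The new component is therefore at least $e^{-3n\delta}$ times the old one.

Round the weights up to multiples of $\delta/K$ and renormalise. We obtain a set $\mathcal F$ of mixtures with $\ln|\mathcal F|\le CKn^2\ell$, such that every $f\in\mathcal M$ satisfies $f\le e^\varepsilon f'$ for some $f'\in\mathcal F$.

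**Short averages.** We claim that every non-empty $\mathcal V\subseteq\mathcal F$ has an average $\bar f$ of at most $Cn^2\ell/\varepsilon^2$ members with the following property. For each $|z|\le r_0$, at least a fraction $\varepsilon/4$ of the $f'\in\mathcal V$ satisfy

$$f'(z)\le e^{3\varepsilon}\bar f(z). \tag{17}$$

On this ball, $|\nabla\ln f'|\le2n\kappa^2(r_0+2\kappa)$. It therefore has a net $\mathcal N$ with $\ln|\mathcal N|\le Cn^2\ell$, such that moving a point to its nearest net point changes each $\ln f'$ by at most $\varepsilon$.

For $z\in\mathcal N$, let $c(z)$ be the $\lceil\varepsilon|\mathcal V|/4\rceil$-th smallest of the values $f'(z)$, $f'\in\mathcal V$. Draw $m$ members of $\mathcal V$ uniformly and independently. By Hoeffding's inequality, the probability that more than $\varepsilon m/2$ of them are below $c(z)$ at $z$ is at most $e^{-m\varepsilon^2/8}$. If $m>8\varepsilon^{-2}\ln|\mathcal N|$, some draw thus has an average with

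$$\bar f\ge(1-\varepsilon/2)c\ge e^{-\varepsilon}c\quad\text{on all of }\mathcal N.$$

Passing from the net to the ball costs a factor $e^{2\varepsilon}$, and the claim follows.

**The forecaster.** Start with $\mathcal V=\mathcal F$. At step $s$, take the average $\bar f$ belonging to $\mathcal V$ and forecast

$$g_s=(\bar f+\varepsilon g_0)/(1+\varepsilon).$$

After seeing $z_s$, remove all members satisfying (17) at $z_s$. If $\mathcal V$ is empty, forecast $g_0$.

If some $|z_s|>r_0$, then (2) follows from (16). Otherwise, $\mathcal V$ is empty after $T>4\varepsilon^{-1}\ln|\mathcal F|$ steps. Given $f\in\mathcal M$, consider the step at which its $f'$ was removed. At that step $f(z_s)\le e^{4\varepsilon}\bar f(z_s)\le e^\gamma g_s(z_s)$. ∎

### C.3 Proof of (b)

We use a hypercube of covariance matrices, as in Devroye et al. (2020). Let $W=(W_1,\dots,W_K)$ range over tuples of symmetric matrices with zero diagonal and other entries $\pm1$. There are $2^p$ tuples, where $p=Kn(n-1)/2\ge Kn^2/4$. With $e_1$ the first unit vector and $\Lambda=10^4$, put

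$$\phi_{j,W}=\mathrm N\big(10je_1,\ I+W_j/(2n)\big),\qquad\phi_j=\mathrm N(10je_1,I),\qquad F=\frac\Lambda K\sum_j\phi_j.$$

All the covariance matrices have eigenvalues in $[1/2,3/2]$. Define

$$f_W(z)=\frac1K\sum_j\min\{\phi_{j,W}(z),\Lambda\phi_j(z)\}\,\mathbf 1\{|z\cdot e_1-10j|<5\}.$$

Then $f_W$ is bounded by $F$ and by a member of $\mathcal M$.

**Masses.** We have

$$\int\phi_{j,W}^2/\phi_j=\det\big(I-W_j^2/(4n^2)\big)^{-1/2}\le2,$$

because the trace of $W_j^2/(4n^2)$ is at most $1/4$. Use $\min\{x,\Lambda y\}\ge x-x^2/(\Lambda y)$, and note that the first coordinate has unit variance. This gives

$$\int f_W\ge1-2/\Lambda-10^{-6}\ge e^{-1/4000}.$$

**Affinities.** For two normal densities with a common mean, the Hellinger affinity is $\det(I-Y^2)^{1/4}$, where

$$Y=\tfrac12\bar\Sigma^{-1/2}(\Sigma-\Sigma')\bar\Sigma^{-1/2},\qquad\bar\Sigma=\tfrac12(\Sigma+\Sigma').$$

If $W_j$ and $W_j'$ differ in $d_j$ entries above the diagonal, then $\operatorname{tr}Y^2\ge2d_j/(9n^2)$. Since $d_j\le n^2/2$, the affinity is at most $e^{-d_j/(18n^2)}\le1-d_j/(20n^2)$.

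Take $T=20Kn^2$. The slabs in the definition of $f_W$ are disjoint, so

$$\Big(\int\sqrt{f_Wf_{W'}}\Big)^T\le\exp\Big(-\sum_jd_j\Big).$$

**Redundancy.** Write $A_W=\prod_{s\le T}f_W(z_s)$. Integrate the inequality $\sum_WA_W\le(\max_WA_W)^{1/2}\sum_WA_W^{1/2}$ and apply the Cauchy-Schwarz inequality. This gives

$$4^pe^{-T/2000}\le e^{R_T(F)}\,2^p(1+e^{-1})^p.$$

As $\ln(2/(1+e^{-1}))>0.37$, it follows that $R_T(F)\ge0.08Kn^2$. Now (6), with $\varepsilon=1/3000$, yields

$$Q(\gamma)\ln(CKn^2)\ge0.04Kn^2-\ln2\ge0.02Kn^2.\qquad∎$$

### C.4 Proof of (c)

The construction combines largest simplices, as in the barycentric spanners of Awerbuch and Kleinberg (2008), with the weight update of Orseau et al. (2017).

**Reduction to normal densities.** Choose $\omega\le1$ with $\ln(1/\omega)\le Cn^2\ell$ and $3\omega\le\varepsilon g_0$ on $\{|z|\le r_0\}$. Put $A=(2n\kappa)^2\omega^{-2/n}$, so that $\ln A\le Cn\ell$.

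In the scale mixture of C.1, we have $\mathrm N(\mu,S\Sigma)\le\kappa^nS^{-n/2}$ and $\mathrm ES^{-n}\le(2n)^n$. The ranges $S>A$ and $S<1/A$ therefore contribute at most $\omega$ each. Round the other values of $S$ up to powers of $e^{2\varepsilon/n}$, at the cost of a factor $e^\varepsilon$.

For $f\in\mathcal M$, this gives $K'\le CKn^2\ell/\varepsilon$ normal densities $\phi_j$, with squared Mahalanobis distances $q_j$ and covariance eigenvalues in $[(A\kappa^2)^{-1},2A\kappa^2]$. Choose $r$ with $r^2\le Cn^2\ell$ such that $e^\varepsilon\phi_j\le\omega$ outside $E_j=\{q_j\le r^2\}$. Together with (16), we obtain

$$f\le e^\varepsilon\sum_{j=1}^{K'}w_j\phi_j\mathbf 1_{E_j}+\varepsilon g_0\quad\text{on }\Re^n. \tag{18}$$

By increasing weights and repeating terms, we may assume that $\sum w_j=1$ and that $K'$ and $r$ do not depend on $f$.

**The dictionary.** Let $\tau=(A\kappa^2)^{-1/2}$. Let $\mathcal P$ contain the points seen so far and their translates by $\tau$ along each coordinate axis. If a point lies in $E_j$, its translates lie in $E_j^+=\{q_j\le(r+1)^2\}$.

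Each affinely independent tuple $p_0,\dots,p_n$ in $\mathcal P$ defines coordinates $u$ through $z=p_0+\sum_ku_k(p_k-p_0)$. Write $\hat u=(1,u)$ and $\zeta=\varepsilon/(5n(n+1))$. The dictionary contains $g_0$ and, for every such tuple, the normal densities proportional to $\exp(-\hat u^{\mathsf T}H\hat u/2)$. Here $H$ ranges over the positive definite matrices whose entries are multiples of $\zeta$ of absolute value at most $5(r+1)^2$. During $T$ steps, the size of the dictionary is bounded by a number $L$ with

$$\ln L\le Cn^2\ln(Tn\ell/\varepsilon).$$

If $p_0,\dots,p_n\in E_j^+$, some member $\phi_j'$ of the dictionary satisfies

$$\phi_j\le e^\varepsilon\phi_j'\quad\text{on }\{|u|_\infty\le2\}. \tag{19}$$

Indeed, $q_j=\hat u^{\mathsf T}H_j\hat u$, where $H_j$ is the Gram matrix of vectors of length at most $2(r+1)$. Rounding $H_j+(n+1)\zeta I$ gives an admissible $H$ with

$$H_j\prec H\preceq H_j+2(n+1)\zeta I.$$

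The normalising constant decreases, and on the box the quadratic form increases by at most $2\varepsilon$. This proves (19).

**The forecaster.** Divide time into $U$ rounds of length $T_0$. At the start of each round, build the dictionary from all earlier points and give its members equal weights $\alpha(\phi)$. At step $s$, forecast

$$g_s=\frac{\tilde g_s+\varepsilon g_0}{1+\varepsilon},\qquad\tilde g_s=\sum_\phi\alpha(\phi)\phi.$$

Then, with $\eta=\varepsilon^2/(8K')$, multiply each $\alpha(\phi)$ by $1-\eta+\eta\phi(z_s)/\tilde g_s(z_s)$. The weights still sum to one.

**Some round has a good dictionary.** At the start of a round, fix a simplex of largest volume with vertices in $\mathcal P\cap E_j^+$. Call the round *unsettled for $j$* if it contains a point of $E_j$ that has $|u|_\infty>2$ in the coordinates of this simplex. If no non-degenerate simplex exists, any point of $E_j$ makes the round unsettled.

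After the first unsettled round, the largest volume is at least $\tau^n/n!$. Each later unsettled round at least doubles it, since replacing $p_k$ by $z$ multiplies the volume by $|u_k|$. The volume never exceeds $(\operatorname{diam}E_j^+)^n/n!$. Hence at most $Cn^2\ell$ rounds are unsettled for $j$.

Take $U$ larger than $K'$ times this bound. Then some round is unsettled for no $j$. By (18) and (19), its dictionary has members $\phi_j'$ such that

$$f\le e^{2\varepsilon}\sum_jw_j\phi_j'+\varepsilon g_0 \tag{20}$$

at all points of that round. If the round has no point in $E_j$, then $\phi_j'$ is arbitrary.

**Some step in that round is good.** Suppose that $\sum_jw_j\phi_j'(z_s)>e^{3\varepsilon}\tilde g_s(z_s)$ throughout the round. Put

$$\bar w_j=(1-\varepsilon)w_j+\varepsilon/K',\qquad\Phi=\sum_j\bar w_j\ln\alpha(\phi_j').$$

At each step, the ratios $y_j=\phi_j'(z_s)/\tilde g_s(z_s)$ satisfy $\sum\bar w_jy_j\ge1+\varepsilon$. Scaling them down until equality holds can only reduce the increment of $\Phi$. After scaling, $y_j\le2K'/\varepsilon$ and so $\sum\bar w_j(y_j-1)^2\le4K'/\varepsilon$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the increment is at least

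$$\eta\varepsilon-4\eta^2K'/\varepsilon=\eta\varepsilon/2.$$

But $\Phi$ starts at no less than $-\ln L$ and is never positive. This is a contradiction if $T_0>2\ln L/(\eta\varepsilon)$. At some step, therefore, (20) gives

$$f(z_s)\le e^{5\varepsilon}\tilde g_s(z_s)+\varepsilon g_0(z_s)\le e^\gamma g_s(z_s).$$

Finally, $\ln L$ grows only logarithmically with $T=UT_0$, so all requirements can be met with $T\le(Kn\ell/\gamma)^C$. The work is $TL$ times a polynomial in $n$, which is at most $(Kn\ell/\gamma)^{Cn^2}$. ∎
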